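# Making black-box ML models individually fair on every pair of inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider turning an arbitrary scalar ML model, accessed by queries, into a model that satisfies the Lipschitz condition of individual fairness on all pairs of inputs. The fair metric is known. Our main result is a local version of McShane's extension theorem that holds in every metric space. Suppose a deterministic $q$-query procedure may abstain, but for no model issues two scores that violate the condition. Then a procedure with $\tilde O(q^2/\alpha^2)$ queries scores every input, satisfies the condition with the same constant, and moves the issued scores by at most $\alpha$. The exponent of $q$ is optimal. We deduce that, in every finite metric space, the query cost of enforcing individual fairness is determined by the size of the metric's hub labelings. This holds up to a square, an additive 1 in the Lipschitz constant, constant factors in $\alpha$, and factors polynomial in the input length and $1/\alpha$. These general bounds count queries, not time. For sensitive subspace metrics we give a separate algorithm whose running time nearly matches a query lower bound. Both algorithms reduce exactly fair training, with an inflated Lipschitz constant, to ordinary empirical risk minimization.

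## 1 Introduction

Individual fairness is a promise to each person that comparable people receive comparable treatment. Let $\mathcal X$ be an input space with a fair (pseudo)metric $d$. An ML model is a map $h:\mathcal X\to[0,1]$, whose value we read as the probability of a positive decision. Following Dwork et al. (2012), we call $h$ **$\kappa$-fair** if
$$|h(x)-h(x')|\le \kappa\, d(x,x')\quad\text{for all }x,x'\in\mathcal X. \tag{1}$$
We scale $d$ so that the desired constant is 1.

Condition (1) constrains every pair of possible inputs, and it is hard to enforce on a complex model. Much of the literature therefore relaxes it. Yurochkin, Bower & Sun (2020) ask that an auditor with a transport budget be unable to raise the average loss, and they train against this auditor with their SenSR algorithm. As they point out, this detects only aggregate violations. Their guarantee also concerns an exact solution of a minimax problem whose inner maximization ranges over all of $\mathcal X$.

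We return to (1) and ask what it costs. Given one input and a few queries to an arbitrary model, we wish to output a score. The scores must satisfy (1) jointly over all inputs, including inputs that nobody has seen. They must also stay close to the model when the model is already 1-fair.

We answer this question for every finite fair metric. The main step shows that *the right to abstain saves at most a square root in queries*, up to logarithms and the dependence on accuracy. It is therefore enough to design a local test that never passes two inputs with conflicting scores. Hub labelings, a data structure for shortest paths, give such tests. Conversely, every black-box method of enforcing (1) contains a hub labeling.

Section 2 sets up local certificates and describes the algorithm that extends them. Section 3 states the extension theorem, the characterization, and the consequence for training. Section 4 works out the cost for sensitive subspace metrics and for worst-case metrics. All proofs are in Appendix A.

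## 2 Fairness through local certificates

Picture an examiner who is handed one résumé. The examiner scores a few edited copies with the model, and then either issues a score or declines. Suppose the protocol is sound, in the sense that two issued scores never violate (1). Some fair way of scoring the declined résumés then exists, by the theorem of McShane (1934). The difficulty is to find it. The score of a declined résumé must be compatible with every score that the examiner would issue elsewhere, and there are far too many of those to compute.

### 2.1 Local certificates and filters

**Definition 2.1 (certificate).** A *$q$-query certificate with constant $\kappa$* is a pair of deterministic procedures. On input $x$, each makes at most $q$ adaptive queries to $h$. They return $L^h(x)$ and $U^h(x)$ in $[0,1]$ such that
$$L^h(x)-U^h(u)\le\kappa\, d(x,u)\quad\text{for all }h:\mathcal X\to[0,1]\text{ and all }x,u\in\mathcal X. \tag{2}$$

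Condition (2) is necessary for a $\kappa$-fair model to lie between $L^h$ and $U^h$. The examiner is a special case: set $L=U$ equal to the issued score, and set $L=0$, $U=1$ upon abstention.

**Definition 2.2 (filter).** A *$(\kappa,\alpha)$-filter* is a possibly randomized procedure that receives $x$, queries $h$, and returns a number in $[0,1]$ with mean $Fh(x)$. We require that

1. $Fh$ is $\kappa$-fair for every $h$;
2. $|Fh(x)-h(x)|\le\alpha$ for all $x$ whenever $h$ is 1-fair.

We write $Q(\kappa,\alpha)$ for the least worst-case number of queries made by such a filter.

If the positive decision is taken with the returned probability, then its overall probability is exactly $Fh(x)$. So randomization adds no slack to (1).

### 2.2 Auditing ML models with hubs

**Definition 2.3 (hub labeling).** Let $\kappa\ge1$ and $0\le\beta<1$. A *$(\kappa,\beta)$-hub labeling* assigns a list $\Lambda(x)\subseteq\mathcal X$ to each input. Whenever $\kappa d(x,x')+\beta<1$, some $w\in\Lambda(x)\cap\Lambda(x')$ must satisfy
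$$d(x,w)+d(w,x')\le\kappa\, d(x,x')+\beta. \tag{3}$$
Its *size* is $\sup_x|\Lambda(x)|$. We write $q(\kappa,\beta)$ for the least size.

These are the 2-hop labels of Cohen et al. (2003), except that we allow additive slack and ignore distant pairs. An auditor who may move $x$ only to its hubs computes
$$h^\uparrow(x)=\max\Big\{0,\max_{w\in\Lambda(x)}[h(w)-d(x,w)]\Big\},\qquad h^\downarrow(x)=\min\Big\{1,\min_{w\in\Lambda(x)}[h(w)+d(x,w)]\Big\}.$$

Then $U=h^\uparrow$ and $L=(h^\downarrow-\beta)_+$ form a certificate with constant $\kappa$. Indeed, if $\kappa d(x,u)+\beta\ge1$, then (2) holds because $L\le 1-\beta$. Otherwise, evaluating both extrema at a common hub from (3) gives $h^\downarrow(x)-h^\uparrow(u)\le\kappa d(x,u)+\beta$.

We shall construct filters that satisfy, for every $h$ and $x$,
$$\mathbb E\,h^\downarrow(x)-\alpha\ \le\ Fh(x)\ \le\ \mathbb E\,h^\uparrow(x)+\alpha. \tag{4}$$
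The expectation allows a random list $\Lambda(x)$ whose law does not depend on $h$. If $h$ is 1-fair, then $h^\uparrow\le h\le h^\downarrow$, so (4) implies the second requirement of Definition 2.2.

**Comparison with distributionally robust fairness.** Take labels $y\in\{0,1\}$ and the loss $|h(x)-y|$, which is the probability of a wrong decision. Property (4) gives
$$|Fh(x)-y|\le \ell^c(h;x,y)+\alpha,\qquad \ell^c(h;x,y)\triangleq\sup_{w\in\mathcal X}\big[\,|h(w)-y|-d(x,w)\big]. \tag{5}$$
Only points with $d(x,w)\le1$ matter in the supremum. Hence, for $d=d_x/\sqrt\epsilon$, the mean of $\ell^c$ is at most the SenSR objective with fair metric $d_x$ and budget $\epsilon$. The aggregate guarantee of the original model thus becomes an *accuracy* guarantee for the filtered model, and fairness holds unconditionally.

### 2.3 Fair prediction with Congestion-Regularized Extension

McShane's formula for the extension is $\inf_u[U^h(u)+\kappa d(x,u)]$. In general it cannot be evaluated with few queries, because a single unread value of $h$ may change it. We relax it by allowing the minimizer to make false claims about $h$, at a price.

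A *transcript* is a triple $(u,t,a)$ that describes a run of the procedure $U$ on some model, not necessarily $h$. Here $u$ is the input, $t$ is the output, and the partial function $a$ records the queries and their answers. For a finitely supported distribution $\pi$ on transcripts, define the *load* and the *violation* at $w\in\mathcal X$ by
$$p_w(\pi)=\pi\{w\in\operatorname{dom}a\},\qquad v_w(\pi)=\pi\{w\in\operatorname{dom}a,\ a(w)\ne h(w)\}.$$
Thus $v_w\le p_w$ and $\sum_wp_w\le q$. Set
$$\tau=\frac\alpha q,\qquad\theta=\frac{\tau}{\ln(1+1/\tau)},\qquad\phi(p)=\int_0^p\ln(1+s/\tau)\,ds.$$
For $S\subseteq\mathcal X$, let
$$J_S(x,\pi)=\mathbb E_\pi[t+\kappa d(x,u)]+\sum_{w\in S}(v_w(\pi)-\tau)_++\theta\sum_{w\in\mathcal X}\phi(p_w(\pi)),\qquad m_S(x)=\inf_\pi J_S(x,\pi). \tag{6}$$
The extended model is $g^h(x)=\min\{1,m_{\mathcal X}(x)\}$.

The first term in (6) is McShane's. The second charges for false claims above an allowance $\tau$, so the value of $h$ at a lightly loaded point is irrelevant. The third penalizes congestion and makes the optimal load stable. In particular, the loads along all minimizing sequences for $J_S$ have a common limit $p^S$ (Lemma A.2). Both $m_S$ and $p^S$ depend on $h$ only through its values on $S$.

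**Algorithm 1: Congestion-Regularized Extension (CoRE)**

1. Set $S\leftarrow\emptyset$.
2. Compute $m_S(x)$ and $p^S$.
3. If $p^S_w\le\tau$ for all $w\notin S$, return $\min\{1,m_S(x)\}$.
4. Query $h$ at each $w\notin S$ with $p_w^S>\tau/2$, add these points to $S$, and go to step 2.

**Related work.** Local Lipschitz filters were introduced by Jha & Raskhodnikova (2013) for hypergrids. Awasthi et al. (2015) proved lower bounds exponential in the dimension by extracting a spanner-like structure from a filter, as Bhattacharyya et al. (2012) had done for monotonicity. Our converse follows this strategy.

The closest algorithms are those of Lange et al. (2025) and Linder et al. (2025). The former apply to graphs, with a cost that grows like the maximum degree raised to a multiple of the range. The latter work with subsets of a dataset. The filters of Lange et al. also control the distance to the nearest Lipschitz function, which we do not claim. Our bounds have no dependence on degrees or on the sizes of balls. The bump functions in our lower bounds resemble their anchor construction.

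When $d\equiv0$ and scores are Boolean, our extension theorem reduces, up to logarithms, to the classical quadratic bound on decision tree depth in terms of certificate size. That bound is due to Blum and Impagliazzo, Hartmanis and Hemachandra, and Tardos (see Buhrman & de Wolf, 2002). We borrow its observation that conflicting certificates must share a query. Bounding the rounds of constraint generation by strong convexity is also standard (Tsochantaridis et al., 2005), and we count queries with the dyadic argument of Rademacher and Menshov. The new ingredient is the program (6), whose value is Lipschitz in $x$ and can be computed exactly from few queries.

In the fairness literature, Rothblum & Yona (2018) relax (1) to most pairs and show that exact fairness can be cryptographically hard to learn. Petersen et al. (2021) post-process a given pool of individuals. Benussi et al. (2022) and Wicker et al. (2023) certify neural networks from their weights. Yeom & Fredrikson (2020) enforce (1) for weighted $\ell_p$ metrics by randomized smoothing, on which Section 4.1 builds. Competing with a more robust benchmark, as we do, also appears in tolerant adversarial learning (Ashtiani et al., 2025).

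## 3 CoRE yields individually fair ML models

In this section the metric is known, and computation between queries is free.

**Theorem 3.1 (local extension).** *Let $(\mathcal X,d)$ be any pseudometric space, let $(L,U)$ be a $q$-query certificate with constant $\kappa$, where $q\ge1$, and let $\alpha,\gamma\in(0,1]$.*

*(a) For every $h$, the model $g^h$ is $\kappa$-fair and satisfies*
$$L^h-\alpha\le g^h\le U^h+\alpha. \tag{7}$$
*Algorithm 1 computes $g^h(x)$ exactly with $O\big((q/\alpha)^2\log^3(2q/\alpha)\big)$ queries.*

*(b) A $(1+\gamma)\kappa$-fair model satisfying (7) can be evaluated deterministically with $O\big(q^2\gamma^{-3}\log^3(2q/\gamma)\log(2/\alpha)\big)$ queries.*

*(c) For every $q$, there are a pseudometric space and a $q$-query certificate for which any deterministic procedure with these fairness and accuracy guarantees, for $\alpha<1/2$, needs $q^2$ queries.*

The implied constants are absolute. Nothing depends on the size or dimension of $\mathcal X$, or on the complexity of $h$. Applying the theorem to the hub audit gives a filter for every metric. The next result shows that no other black-box method does much better.

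**Proposition 3.2 (the cost of individual fairness).** *Let $\kappa\ge1$ and $0<\alpha<1/4$. If $q=q(\kappa,\alpha/2)$ is finite, there is a deterministic filter satisfying (4) with lists of size at most $q$, and*
$$Q(\kappa,\alpha)=O\big((q/\alpha)^2\log^3(2q/\alpha)\big).$$
*Conversely, if $2\le|\mathcal X|<\infty$, then*
$$Q(\kappa,\alpha)\ \ge\ \frac{\alpha^2}{12\ln|\mathcal X|}\;q(\kappa+1,4\alpha).$$

The lower bound covers randomized and adaptive filters. It holds for each metric separately, and $\ln|\mathcal X|$ is at most the number of bits in an input.

A similar equivalence holds in the original setting of Lipschitz filters, where scores are unbounded and no error is allowed. An *exact $\kappa$-filter* is a deterministic procedure that turns every $h:\mathcal X\to\mathbb R$ into a $\kappa$-Lipschitz function and leaves 1-Lipschitz functions unchanged. A labeling has *stretch $\kappa$* if (3) holds for all pairs with $\beta=0$.

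**Proposition 3.3.** *Let $\mathcal X$ be finite, with all distances between distinct points in $[1,\Delta]$. Let $\kappa\ge1$ and $\gamma\in(0,1]$. A labeling of stretch $\kappa$ and size $q$ gives an exact $(1+\gamma)\kappa$-filter with $O\big(q^2\gamma^{-3}\log^3(2q/\gamma)\log(2\Delta/\gamma)\big)$ queries. Conversely, an exact $\kappa$-filter with $Q$ queries gives a labeling of stretch $(1+\gamma)\kappa+1$ and size $O(Q\gamma^{-1}\log 2\Delta)$.*

We now turn to training from i.i.d. samples of a distribution $P_*$ on $\mathcal X\times\{0,1\}$. Besides the usual measurability conditions, we assume:

- **(A1)** $F$ is a $(\kappa,\alpha)$-filter satisfying (4) with lists of size at most $q$, where $\alpha\in(0,1)$;
- **(A2)** the class $\mathcal H$ of models has pseudo-dimension at most $V$, where $V\ge1$;
- **(A3)** an oracle minimizes the weighted empirical loss $\sum_i\omega_i|h(x_i)-y_i|$ over $\mathcal H$, for any examples and weights $\omega_i\ge0$.

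The oracle knows nothing about fairness. The input space need not be bounded, and the models need not be continuous.

**Proposition 3.4 (fair training).** *Under A1–A3, there is a learner that uses*
$$n=O\big(V\alpha^{-4}\log^2(2Vq/\alpha)+\alpha^{-2}\log(2/\delta)\big)$$
*samples and $O(\alpha^{-2}\log 2q)$ oracle calls, each on at most $nq$ examples. It outputs an average $\bar h$ of models in $\mathcal H$. The model $F\bar h$ is always $\kappa$-fair, and with probability at least $1-\delta$,*
$$\mathbb E_{P_*}|F\bar h(X)-Y|\ \le\ \inf_{h\in\mathcal H}\mathbb E_{P_*}\ell^c(h;X,Y)+2\alpha.$$

The infimum is at most the risk of the best 1-fair model in $\mathcal H$. By the discussion after (5), it is also at most the optimal value of the population SenSR problem. Moreover, on *any* population, an auditor with budget $\epsilon'$ for the cost $d^2$ raises the risk of $F\bar h$ by at most $\kappa\sqrt{\epsilon'}$. This follows from (1) and the Cauchy–Schwarz inequality.

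## 4 Results for specific fair metrics

### 4.1 Sensitive subspaces

**Problem formulation.** Let $\mathcal X=\mathbb R^{D+K}$ and $d(x,x')^2=\langle x-x',\Sigma(x-x')\rangle$, where $\Sigma$ is positive semidefinite of rank $D$. The kernel of $\Sigma$ is the $K$-dimensional sensitive subspace of Yurochkin et al. (2020). Models are measurable. We count real arithmetic, Gaussian sampling and Gaussian quantiles at unit cost.

**Results.** In this geometry, Gaussian sampling can replace the program (6).

**Proposition 4.1.** *For $2\le\kappa\le1+\sqrt D$, $0<\alpha<1/4$ and an absolute constant $C$,*
$$\frac\alpha2\exp\Big(\frac{(1-3\alpha)^2D}{2\kappa^2}\Big)\ \le\ Q(\kappa,\alpha)\ \le\ \frac{CD^3}{\alpha^8}\exp\Big(\frac{D}{2(\kappa-1)^2}\Big).$$
*The upper bound is achieved by a filter that satisfies (4), with its query set as the list, and spends time polynomial in $D+K$ per query.*

For fixed $\alpha$, a polynomial-time filter therefore exists if and only if $\kappa=\Omega(\sqrt{D/\log D})$. In that range, Proposition 3.4 trains an exactly $\kappa$-fair model in polynomial time, given the oracle. The leading constant in the exponent is sharp as well. If $\kappa\to\infty$, $\alpha\to0$ and $\log(D/\alpha)=o(D/\kappa^2)$, then
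$$\ln Q(\kappa,\alpha)=(1+o(1))\frac{D}{2\kappa^2}.$$

### 4.2 Arbitrary metrics on bit strings

**Problem formulation.** Let $\mathcal X=\{0,1\}^b$ with an arbitrary fair metric.

**Results.** The worst-case query cost is $2^{\Theta(b/\kappa)}$, up to factors polynomial in $b/\alpha$.

**Proposition 4.2.** *Let $0<\alpha\le1/6$. For every fair metric on $\{0,1\}^b$ and every integer $1\le k\le b$,*
$$Q(2k-1,\alpha)\le 2^{2b/k}\operatorname{poly}(b/\alpha).$$
*For a suitable multiple of the Hamming metric, $Q(\kappa,\alpha)\ge\alpha\,2^{b/(32\kappa)-2}$ for all $\kappa\ge1$.*

So, for fixed $\alpha$, polynomially many queries always achieve $\kappa=O(b/\log b)$, and this order cannot be improved in general.

## 5 Summary

Any sound local test of individual fairness extends to a model that is fair on all pairs, at a nearly quadratic cost in queries. Hub labelings consequently determine the black-box cost of individual fairness in every finite metric space, up to the losses stated in Proposition 3.2. Our results concern scalar scores and a known metric, and our lower bounds concern post-processing. We bound running time only for the metrics of Section 4.1. We leave open which other metrics admit time-efficient filters, and whether the additive 1 in Proposition 3.2 is necessary.

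## A Proofs

### A.1 Proof of Theorem 3.1(a)

Fix $h$.

**Lemma A.1.** *The function $m_{\mathcal X}$ is $\kappa$-Lipschitz, and $L^h-\alpha\le m_{\mathcal X}\le U^h+\alpha$.*

*Proof.* Each $J_{\mathcal X}(\cdot,\pi)$ is nonnegative and $\kappa$-Lipschitz, and the set of feasible $\pi$ does not depend on $x$. So the infimum is $\kappa$-Lipschitz.

For the upper bound, let $\pi$ be the point mass at the true transcript of $U^h(x)$. All violations vanish, and the congestion term is at most $\theta q\phi(1)\le\theta q\ln(1+1/\tau)=\alpha$.

For the lower bound, let $B$ be the set of at most $q$ points queried in computing $L^h(x)$. Suppose a transcript $(u,t,a)$ agrees with $h$ on $B\cap\operatorname{dom}a$. Then some model $h'$ extends both $a$ and $h|_B$. Both procedures are deterministic, so $L^{h'}(x)=L^h(x)$ and $U^{h'}(u)=t$. Applying (2) to $h'$ gives $t+\kappa d(x,u)\ge L^h(x)$.

Since $L^h(x)\le1$, it follows that every transcript satisfies
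$$t+\kappa d(x,u)+\big|\{w\in B\cap\operatorname{dom}a:\ a(w)\ne h(w)\}\big|\ \ge\ L^h(x).$$
Averaging over $\pi$ gives
$$J_{\mathcal X}(x,\pi)\ge\mathbb E_\pi[t+\kappa d(x,u)]+\sum_{w\in B}v_w(\pi)-q\tau\ge L^h(x)-\alpha.\qquad\square$$

Truncation at 1 preserves these properties, so $g^h$ is $\kappa$-fair and satisfies (7). We now fix $x$ and drop it from the notation. Since $J_S$ increases with $S$, we have $0\le m_S\le m_{\mathcal X}\le2$. Define $r(\pi)\in\ell_2(\mathcal X)$ by
$$r_w(\pi)=\sqrt{p_w(\pi)+\tau}-\sqrt\tau.$$
Then $r_w(\pi)^2\le p_w(\pi)$, so $\|r(\pi)\|_2^2\le q$.

**Lemma A.2.** *Along every minimizing sequence for $J_S$, the vectors $r(\pi)$ converge in $\ell_2$ to the same limit $r^S$. The loads converge uniformly to a limit $p^S$ with $\sum_wp^S_w\le q$. For $S\subseteq S'$,*
$$\|r^{S'}-r^S\|_2^2\le\frac2\theta\,(m_{S'}-m_S). \tag{8}$$

*Proof.* For $a,b>0$, the inequality $\ln\sqrt{b/a}\le\sqrt{b/a}-1$ gives
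$$\mathsf B(a,b)\triangleq a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2.$$
The function $\phi(p)$ differs from $(p+\tau)\ln(p+\tau)$ by an affine function. With $a=p+\tau$, $b=p'+\tau$ and $c=(a+b)/2$, we obtain
$$\phi(p)+\phi(p')-2\phi\big(\tfrac{p+p'}2\big)=\mathsf B(a,c)+\mathsf B(b,c)\ge\tfrac12(\sqrt a-\sqrt b)^2.$$
The other terms of $J_S$ are convex in $\pi$, and $J_S(\frac{\pi+\pi'}2)\ge m_S$. Therefore
$$\tfrac\theta2\|r(\pi)-r(\pi')\|_2^2\le J_S(\pi)+J_S(\pi')-2m_S. \tag{9}$$

It follows that minimizing sequences give Cauchy sequences in $\ell_2$ with a common limit. The loads converge uniformly because $p_w=(r_w+\sqrt\tau)^2-\tau$, and the bound on their sum passes to the limit. To get (8), let $\pi$ and $\pi'$ in (9) run through minimizing sequences for $J_S$ and $J_{S'}$ respectively, and use $J_S(\pi')\le J_{S'}(\pi')$. $\square$

*Correctness.* Suppose Algorithm 1 stops with the set $S$. For any $\pi$, at most $q/\tau$ loads exceed $\tau$. Since $p^S_w\le\tau$ outside $S$,
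$$0\le J_{\mathcal X}(\pi)-J_S(\pi)\le\sum_{w\notin S}(p_w(\pi)-\tau)_+\le\frac q\tau\,\|p(\pi)-p^S\|_\infty.$$
The right side tends to zero along a minimizing sequence for $J_S$. Hence $m_S=m_{\mathcal X}$.

*Number of rounds.* Let $\emptyset=S_0\subset S_1\subset\cdots$ be the successive sets, with limits $p^k$ and $r^k$. By (8) and telescoping, any family of index intervals $[i,j]$ with disjoint interiors satisfies
$$\sum_{[i,j]}\|r^j-r^i\|_2^2\le4/\theta. \tag{10}$$
If the algorithm does not stop in round $k\ge1$, then some $w\notin S_k$ has $p^k_w>\tau$. This point was not queried in round $k-1$, so $p_w^{k-1}\le\tau/2$. Thus
$$\|r^k-r^{k-1}\|_2^2\ge\big(\sqrt2-\sqrt{3/2}\big)^2\tau\ge\tau/30.$$
By (10), the algorithm stops in a round $T\le1+120/(\theta\tau)$.

*Number of queries.* Every queried point $w$ has
$$\max_k(r_w^k)^2\ge\big(\sqrt{3/2}-1\big)^2\tau\ge\tau/20.$$
Let $\nu$ be the least integer with $2^\nu>T$. Let $\mathcal D$ be the family of dyadic intervals in $[0,T]$ with lengths $1,2,\dots,2^{\nu-1}$. Each interval $[0,k]$ with $k\le T$ splits into at most $\nu$ of them. By the Cauchy–Schwarz inequality,
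$$\max_k(r^k_w)^2\le(\nu+1)\Big[(r^0_w)^2+\sum_{[i,j]\in\mathcal D}(r^j_w-r^i_w)^2\Big].$$
Sum over $w$, and apply (10) to each of the $\nu$ lengths. The number of queries is at most
$$\frac{20(\nu+1)}{\tau}\Big(q+\frac{4\nu}\theta\Big)=O\big((q/\alpha)^2\log^3(2q/\alpha)\big).\qquad\square$$

### A.2 Proofs of Theorem 3.1(b) and (c)

*Proof of (b).* Put $\eta=\gamma/12$ and $\lambda=1/(1-6\eta)$, so that $\lambda\le1+\gamma\le2$.

For an interval $W$, let $L_W,U_W$ be $L^h,U^h$ clipped to $W$. Clipping is monotone and 1-Lipschitz, so it preserves (2). Part (a), after rescaling, gives a $\kappa$-Lipschitz function $g_W:\mathcal X\to W$ with
$$L_W-\eta|W|\le g_W\le U_W+\eta|W|.$$
One evaluation of $g_W$ costs $O((q/\eta)^2\log^3(2q/\eta))$ queries.

Let $s_j=2^{-j}$ for $0\le j\le\nu$, where $\nu$ is least with $s_\nu\le\alpha$. Let $a$ range over $\{0,s_\nu,2s_\nu,\dots,1\}$. Given $a$ and $j$, let $c$ be the least multiple of $\eta s_j$ with $c\ge a$, and define
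$$e_j(a,x)=\big(g_{[c,c+s_j]}(x)-c-\eta s_j\big)_+\in[0,s_j].$$
The new model is
$$g(x)=\min_a\Big[a+\lambda\max_je_j(a,x)\Big].$$
It is $\lambda\kappa$-Lipschitz.

If $a\ge U^h(x)$, all the $e_j(a,x)$ vanish. Hence $g(x)\le\min\{1,U^h(x)+\alpha\}$. If $\zeta=L^h(x)-a>s_\nu/2$, choose $j$ with $s_j/2<\zeta\le s_j$. Then $L^h(x)\le c+s_j$, so clipping does not decrease $L^h(x)$, and
$$e_j(a,x)\ge\zeta-3\eta s_j\ge\zeta/\lambda.$$
The bracket is then at least $L^h(x)$. For every other $a$, it is at least $a\ge L^h(x)-\alpha$. This proves (7).

To evaluate $g(x)$, process $j=0,\dots,\nu$ in order, treating unevaluated terms as zero. Let $\mu_j$ be the resulting minimum after stage $j$, with $\mu_{-1}=0$. At stage $j$, evaluate $e_j(a,x)$ only when $|a-\mu_{j-1}|\le2s_j$. This involves $O(1/\eta)$ intervals $W$ per stage, which gives the stated query bound.

It remains to show that $\mu_\nu=g(x)$. Clearly $\mu_\nu\le g(x)$. Stages $j$ and later raise each bracket by at most $2s_j$ in total, so $\mu_\nu\le\mu_{j-1}+2s_j$. Let $a^*$ attain $\mu_\nu$. Then $a^*\le\mu_\nu\le\mu_{j-1}+2s_j$ for all $j$. If $e_j(a^*,x)$ was skipped, we must therefore have $a^*<\mu_{j-1}-2s_j$, and so
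$$a^*+\lambda e_j(a^*,x)<\mu_{j-1}\le\mu_\nu.$$
Restoring the skipped terms leaves the bracket at $a^*$ unchanged. Thus $g(x)\le\mu_\nu$. $\square$

*Proof of (c).* We use the standard AND-of-ORs example. Let $\mathcal X$ consist of the cells, rows and transversals of a $q\times q$ array, where a transversal selects one cell from each row. Set $d\equiv0$. Call a cell *high* if $h>1/2$ there, and *low* otherwise.

The certificate issues the score 0 at a row whose cells are all low, issues 1 at a transversal whose cells are all high, and otherwise abstains. For every $h$, exactly one of the two scores is issued somewhere, so (2) holds. A fair model is constant, and by (7) its value reveals whether an all-low row exists.

An adversary answers "low" unless the queried cell is the last unqueried cell in its row, in which case it answers "high". As long as any cell is unqueried, both outcomes remain possible. $\square$

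### A.3 Proofs of Propositions 3.2 and 3.3

For $0<a\le1/2$, define the 1-fair models
$$h^\pm_{x,a}(w)=\tfrac12\pm(a-d(x,w))_+.$$

*Proof of Proposition 3.2.* For the upper bound, apply Theorem 3.1(a) with accuracy $\alpha/2$ to the certificate of Section 2.2 with $\beta=\alpha/2$.

For the converse, let $F$ be a $(\kappa,\alpha)$-filter with $Q$ queries, and let $N=|\mathcal X|$. Necessarily $Q\ge1$. Let $a$ range over the multiples of $\alpha/2$ in $(0,1/2]$. Let $f_x(w)$ be the sum, over these $a$ and both signs, of the probability that $F$ queries $w$ when run at $x$ on $h^\pm_{x,a}$. Then $\sum_wf_x(w)\le2Q/\alpha$.

Fix $x,x'$, possibly equal, whose distance $s=d(x,x')$ satisfies $(\kappa+1)s+4\alpha<1$. Choose $a$ with $\kappa s+3\alpha\le2a\le\kappa s+4\alpha$, and let
$$Z=\{w:\min(d(x,w),d(x',w))<a\}.$$
Each $w\in Z$ is a valid hub for the pair, because
$$d(x,w)+d(w,x')\le2a+s\le(\kappa+1)s+4\alpha.$$

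Define $h(w)=h^+_{x,a}(w)$ if $f_x(w)\ge f_{x'}(w)$, and $h(w)=h^-_{x',a}(w)$ otherwise. Outside $Z$, all three models equal $1/2$. With the same random bits, the runs at $x$ on $h$ and on $h^+_{x,a}$ coincide unless the latter queries some $w\in Z$ with $f_x(w)<f_{x'}(w)$. The analogous statement holds at $x'$, with the remaining points of $Z$. Outputs lie in $[0,1]$, so
$$\kappa s\ge Fh(x)-Fh(x')\ge2a-2\alpha-\sum_{w\in Z}\min\{f_x(w),f_{x'}(w)\}.$$
The last sum is therefore at least $\alpha$.

Draw independent uniform variables $\xi_w\in[0,1]$. Put $M=3\ln N/\alpha$ and $\Lambda(x)=\{w:\xi_w\le Mf_x(w)\}$. The pair above has no common hub in $Z$ with probability at most $e^{-M\alpha}=N^{-3}$. There are at most $N(N+1)/2$ pairs, so some pair fails with probability at most $3/8$.

Each $|\Lambda(x)|$ is a sum of independent indicators with mean at most $\mu=6Q\ln N/\alpha^2$. By Chernoff's bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}\le N^{-2}$. So some list is too long with probability at most $1/2$. Hence a $(\kappa+1,4\alpha)$-labeling of size at most $2\mu$ exists. $\square$

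*Proof of Proposition 3.3.* Query $h$ at a fixed point $x_0$, and clip $h$ to $[h(x_0)-\Delta,h(x_0)+\Delta]$. This does not change a 1-Lipschitz function. Rescale this interval to $[0,1]$, rescaling the metric by the same factor. Apply Theorem 3.1(b) to the hub certificate, with $\gamma/3$ in place of $\gamma$ and with accuracy $\gamma/(6\Delta)$.

In the original scale, we obtain a $(1+\gamma/3)\kappa$-Lipschitz function $g$ that is within $\gamma/3$ of $h$ whenever $h$ is 1-Lipschitz. Output the point of $[g(x)-\gamma/3,g(x)+\gamma/3]$ nearest to $h(x)$. This leaves 1-Lipschitz functions unchanged. Distinct points are at distance at least 1, so the Lipschitz constant grows by at most $2\gamma/3$.

For the converse, let $a$ range over $\frac\kappa2(1+\gamma)^i$ for integers $1\le i\le1+\log_{1+\gamma}\Delta$. Let $\Lambda(x)$ consist of $x$ and all queries made at $x$ on the functions $\pm(a-d(x,\cdot))_+$. It has the stated size.

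For $x\ne x'$, choose $a$ with $\kappa d(x,x')<2a\le(1+\gamma)\kappa d(x,x')$. The run at $x$ with the plus sign returns $a$, and the run at $x'$ with the minus sign returns $-a$. No single function can be consistent with both runs, so they share a query $w$ at which their answers differ. This $w$ is within $a$ of $x$ or of $x'$. Hence $d(x,w)+d(w,x')\le2a+d(x,x')$, which gives the stated stretch. $\square$

### A.4 Proof of Proposition 3.4

Define the audited loss
$$\ell_\Lambda(h;x,y)=\max\Big\{0,\max_{w\in\Lambda(x)}\big[|h(w)-y|-d(x,w)\big]\Big\}\in[0,1].$$
It equals $h^\uparrow(x)$ for $y=0$ and $1-h^\downarrow(x)$ for $y=1$. By (4), the risk of $Fh$ is at most $\mathbb E\ell_\Lambda(h)+\alpha$. Also $\ell_\Lambda\le\ell^c$. It therefore suffices to find $\bar h$ with $\mathbb E\ell_\Lambda(\bar h)\le\inf_{\mathcal H}\mathbb E\ell_\Lambda+\alpha$. We use the game-playing reduction of Feige et al. (2015).

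Draw a list for each sample $(x_i,y_i)$. Discard points at distance more than 1 from $x_i$, since they do not affect the loss. For each sample, run multiplicative weights over its listed points and one null option. The payoff of $w$ against $h$ is $|h(w)-y_i|-d(x_i,w)\in[-1,1]$, and the null option pays 0. In round $t$, one oracle call finds $h_t\in\mathcal H$ that minimizes the average expected payoff. After $T=O(\alpha^{-2}\log2q)$ rounds, the average regret of each copy is at most $\alpha/3$.

Let $\bar h=T^{-1}\sum_th_t$. Payoffs are affine in $h$, so the audited loss of $\bar h$ on sample $i$ is the best average payoff of a fixed option. In each round, the average expected payoff against $h_t$ is at most the empirical audited loss of any $h\in\mathcal H$. Thus the empirical audited loss of $\bar h$ is at most the infimum over $\mathcal H$ plus $\alpha/3$.

Apply Sauer's lemma to the thresholds at multiples of $\eta$. On any $nq$ points, $\mathcal H$ has a sup-norm $\eta$-cover of size at most $(1+nq\lceil1/\eta\rceil)^V$. Averages of $T$ models have a cover of at most the $T$-th power of this size. The audited loss is 1-Lipschitz in the sup norm. By Massart's lemma, its Rademacher complexity over these averages is at most
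$$\eta+\sqrt{2TV\ln(1+nq\lceil1/\eta\rceil)/n}.$$
Take $\eta=\alpha/24$. For the stated $n$, symmetrization and the bounded-differences inequality bound the uniform deviation by $\alpha/3$ with probability at least $1-\delta$. The class of averages contains $\mathcal H$, so the claim follows. $\square$

### A.5 Proofs of Propositions 4.1 and 4.2

Given a pair $(x,x')$, say that $w$ *exposes $x'$* if $d(w,x')\le\min\{1/2,d(w,x)\}$.

**Lemma A.3.** *Let $(x,x')$ be a random pair with $\kappa d(x,x')\le1-3\alpha$. Suppose that $\mathbb E\sup_w\Pr(w\text{ exposes }x'\mid x)\le\rho$, and that the same holds with $x$ and $x'$ exchanged. Then $Q(\kappa,\alpha)\ge\alpha/(2\rho)$.*

*Proof.* Let $h=h^+_{x,1/2}$ where $d(w,x)\le d(w,x')$, and $h=h^-_{x',1/2}$ elsewhere. Then $h$ differs from $h^+_{x,1/2}$ only at points that expose $x'$. Given $x$, the run of a $Q$-query filter at $x$ on $h^+_{x,1/2}$ is independent of $x'$. Hence $\mathbb E\,Fh(x)\ge1-\alpha-Q\rho$. Likewise $\mathbb E\,Fh(x')\le\alpha+Q\rho$. Fairness gives $1-2\alpha-2Q\rho\le1-3\alpha$. $\square$

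In Proposition 4.1, the quotient of $\mathcal X$ by $\ker\Sigma$ is isometric to Euclidean $\mathbb R^D$. Our filter uses linear representatives of the quotient, and our hard models are constant on cosets. We may therefore work in $\mathbb R^D$.

*Proof of the lower bound in Proposition 4.1.* Let $s=(1-3\alpha)/\kappa\le1/2$. Take $x$ uniform in a large ball and $x'=x+sv$, where $v$ is a uniform unit vector.

Suppose $w$ exposes $x'$. Write $r=\|w-x\|>0$ and $c=\langle v,w-x\rangle/r$. Then
$$r^2+s^2-2rsc\le\min\{1/4,r^2\}.$$
If $r\le1/2$, this gives $c\ge s/(2r)\ge s$. If $r>1/2$, it gives
$$2rs(c-s)\ge(r-\tfrac12)(r+\tfrac12-2s^2)\ge0.$$
In both cases $v$ lies in the cap $\{c\ge s\}$, which has measure at most $e^{-Ds^2/2}$ (Ball, 1997, Lemma 2.2).

Given $x'$, the direction $v$ is also uniform, unless $x'$ is within $s$ of the boundary of the ball. The probability of that event vanishes as the ball grows. Apply Lemma A.3 and take the limit. $\square$

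*Proof of the upper bound in Proposition 4.1.* Let $G$ be a standard Gaussian vector in $\mathbb R^D$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use two known facts.

- For measurable $f:\mathbb R^D\to[0,1]$, the map $y\mapsto\Phi^{-1}(\mathbb Ef(y+\sigma G))$ is $1/\sigma$-Lipschitz, unless it is identically $\pm\infty$ (Salman et al., 2019, Lemma 2).
- For $z\ge0$, $\Pr(\|G\|>\sqrt D+z)\le\Phi(-z)$. This follows from Gaussian isoperimetry, since the median of $\|G\|$ is at most $\sqrt D$.

*An ideal filter.* Set
$$z_0=\frac{\sqrt D}{\kappa-1}\in[1,\sqrt D],\qquad z=z_0+\frac1{z_0},\qquad\kappa_0=1+\frac{\sqrt D}z.$$
Then $z^2\le z_0^2+3$ and $\kappa-\kappa_0=(\kappa-1)/(z_0^2+1)\ge1/(2D)$.

Let $\psi$ be $\Phi^{-1}$ clipped to $[-z,z]$, and let $k=\lceil4/\alpha\rceil$. For $a<b$ in the grid $\{0,1/k,\dots,1\}$, define
$$\sigma_{ab}=\frac{b-a}{2(\sqrt D+z)},\qquad P_{ab}(y)=\Pr\Big(h(y+\sigma_{ab}G)>\frac{a+b}2\Big),$$
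$$c_{ab}(y)=\frac{a+b}2+\frac{b-a}{2z}\,\psi(P_{ab}(y)).$$
Put $c_{aa}=a$. Each $c_{ab}$ takes values in $[a,b]$ and is $\kappa_0$-Lipschitz by the first fact. So $g_0=\min_a\max_{b\ge a}c_{ab}$ is $\kappa_0$-fair.

*Sampling.* Estimate all the $P_{ab}(y)$ from the same independent Gaussians $G_1,\dots,G_m$. Call the resulting quantities $\hat P_{ab}$, $\hat c_{ab}$ and $\hat g_0$.

For $|t|\le z$, we have both $\varphi(t)\ge\varphi(z)$ and $\varphi(t)\ge\sqrt{2/\pi}\,\Phi(-|t|)$. Multiplying these bounds shows that, almost everywhere,
$$\psi'(p)\le\sqrt\pi\,e^{z^2/4}\big(p^{-1/2}+(1-p)^{-1/2}\big).$$
An empirical frequency $\hat p$ with mean $p$ satisfies $\mathbb E|\sqrt{\hat p}-\sqrt p|\le m^{-1/2}$, and the same holds for $1-\hat p$. Integrating the bound on $\psi'$ gives
$$\mathbb E|\psi(\hat p)-\psi(p)|\le\eta\triangleq8e^{z^2/4}/\sqrt m. \tag{11}$$
Consequently $|\mathbb E\hat g_0(y)-g_0(y)|\le k^2\eta$ for all $y$. Choose the least $m$ with $k^2\eta\le\alpha/(8D^{3/2})$. The number of queries is at most $k^2m=O(D^3\alpha^{-8}e^{z_0^2/2})$.

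*Exact fairness.* The filter returns $\hat g_0(y)$ at $y=x+sG_0$, where $s=\alpha/(4\sqrt D)$ and $G_0$ is a fresh Gaussian. Its mean is the Gaussian convolution of $g_0+(\mathbb E\hat g_0-g_0)$. Convolution preserves the Lipschitz constant of the first summand. The second summand is bounded by $k^2\eta$, so differentiating the Gaussian density shows that its convolution is $(k^2\eta/s)$-Lipschitz. The total constant is at most $\kappa_0+1/(2D)\le\kappa$.

*Accuracy.* Let $\Lambda(x)$ be the query set, whose law does not depend on $h$. Call $G_i$ *short* if $\|G_i\|\le\sqrt D+z$. Let $\hat p$ be the fraction of $G_1,\dots,G_m$ that are not short, and put $\xi=\psi(\hat p)+z\ge0$. By the second fact and (11), $\mathbb E\xi\le\eta$. A short $G_i$ produces a query for the pair $(a,b)$ within $s\|G_0\|+(b-a)/2$ of $x$.

Let $a$ be the least grid point that is at least $\min\{1,h^\uparrow(x)+s\|G_0\|\}$. For each $b>a$, all short queries have $h\le(a+b)/2$. So $\hat P_{ab}\le\hat p$ and $\hat c_{ab}\le a+\xi$. Therefore
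$$\hat g_0(y)\le h^\uparrow(x)+s\|G_0\|+1/k+\xi.$$

Next let $b$ be the largest grid point strictly below $h^\downarrow(x)-s\|G_0\|$. For each $a<b$, all short queries have $h>(a+b)/2$, so $\hat c_{ab}\ge b-\xi$. For $a\ge b$, we have $c_{aa}\ge b$. Therefore
$$\hat g_0(y)\ge h^\downarrow(x)-s\|G_0\|-1/k-\xi.$$
This bound is trivial if no such $b$ exists. Since $\mathbb E[s\|G_0\|+1/k+\xi]\le\alpha$, taking expectations proves (4). $\square$

*Proof of Proposition 4.2.* Thorup & Zwick (2005) assign to each point of an $N$-point metric space a bunch and $k$ pivots, which together can be taken to have size $O(kN^{1/k}\log N)$. For any two points, these sets share an element that satisfies (3) with $\kappa=2k-1$ and $\beta=0$. Identify points at distance zero, take this labeling, and apply Proposition 3.2 to obtain the upper bound.

For the lower bound, let $d$ be $8/b$ times the Hamming distance. Take $x$ uniform, and obtain $x'$ by flipping a uniform set of $r=\lfloor b/(16\kappa)\rfloor$ coordinates. The pair is exchangeable, and $\kappa d(x,x')\le1/2\le1-3\alpha$.

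If $w$ exposes $x'$, then $w$ differs from $x$ in at most $b/8$ coordinates, and these include at least half of the flipped ones. For fixed $x$ and $w$, this has probability at most $2^r8^{-r/2}=2^{-r/2}$. Lemma A.3 gives $Q(\kappa,\alpha)\ge\alpha2^{r/2-1}\ge\alpha2^{b/(32\kappa)-2}$. $\square$
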